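# Iterating the 2-step estimation procedure for mixture cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-step estimator of Musta, Patilea and Van Keilegom updates a preliminary estimator of the cure probabilities by smoothing along the estimated index and refitting the logistic model. The update does not use the latency model, so one may hope that repeating it removes the influence of the preliminary fit. We determine when this is true, for independent censoring and an unspecified latency. The iterates converge to a $\sqrt n$-consistent estimator if and only if no linear combination of the covariates, other than the index itself, has a linear regression on the index. This fails for Gaussian covariates and for a randomized treatment without curative effect. With two Gaussian covariates, the error of the limit has the order of the bandwidth $b$ and is distributed as a zero of a stationary Gaussian process. With three or more, the iteration has a non-vanishing probability of never converging. For the treatment effect, under a nondegeneracy condition, the limit is Cauchy at rate $\sqrt{nb}$ with probability one half. Otherwise its rate is $n^{1/4}$, or the iterates leave a fixed neighborhood of the truth.

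## 1. Introduction

Mixture cure models describe survival data in which some subjects never experience the event. They specify the probability of being uncured (incidence) separately from the survival of the uncured (latency); see [1] for a review. The usual choice is the logistic-Cox model fitted by maximum likelihood [19, 11], in which an error in the latency model also biases the incidence. Estimators that avoid a latency model were proposed in [15, 13, 5].

Musta, Patilea and Van Keilegom [14] introduced a presmoothing method that needs only one-dimensional smoothing. A preliminary estimator provides an index, the Beran estimator [3] gives cure probabilities conditional on that index, and a logistic model is fitted to them. They establish asymptotic normality, with a variance that depends on the preliminary estimator.

The output of this procedure is a new index, so it is natural to ask why one should stop after two steps. Would iterating give an estimator that no longer depends on the preliminary fit? To our knowledge, no theory is available beyond one update. General results on iterative estimators rely on a contraction property [7, 16] or on Newton-type updates [6]. We show that the present update is a contraction exactly under a nonlinearity condition on the covariates, and that two central designs violate it.

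When the condition fails, there are directions in which both the restoring force and the noise of order $n^{-1/2}$ vanish. First-order theory then says that the iterates do not move. We derive a uniform expansion of the update to the order $1/(n\sqrt b)$, which shows that they do move, and we use it to find where they go.

Several ingredients have precedents. Linearity of the regression of the covariates on the index is the condition of Li and Duan [10], where it is helpful rather than harmful. Degenerate U-statistics of order $1/(n\sqrt b)$ are familiar from [9] and from single-index model checks [12]. Cauchy limits occur for unidentified instrumental variable estimators [17], and slow rates under first-order underidentification go back to [18]. Here the parameter is estimable at rate $\sqrt n$, and the irregular behavior is created by the iteration.

Sections 2 and 3 describe the model and the iteration. Section 4 contains the general results and the Gaussian case, and Section 5 treats randomized trials. The proofs are in the Appendix.

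## 2. The mixture cure model

Let $T\in(0,\infty]$ be the event time, $B=1\{T<\infty\}$ the uncured status and $C$ the censoring time. We observe $n$ i.i.d. copies of $Y=\min(T,C)$, $\Delta=1\{T\le C\}$ and $X=(1,U,A^T)^T$. Here $U$ is a continuous covariate, and $A\in\mathbb R^q$, $q\ge1$, may have discrete components. The incidence is logistic:
$$
\mathbb P(B=1\mid X)=\phi(\gamma_0^TX),\qquad \phi(u)=e^u/(1+e^u).
$$
We assume that the coefficient $\lambda_0$ of $U$ is nonzero and write
$$
\gamma_0^TX=\alpha_0+\lambda_0V,\qquad V=V_{\theta_0},\qquad V_\theta=U+\theta^TA .
$$
Thus $\theta_0$ is a vector of coefficient ratios. Let $f$ be the density of $V$, let $p(v)=\phi(\alpha_0+\lambda_0v)$ and let $\pi=1-p$. No model is imposed on the latency. The preliminary estimator may use one, possibly with further covariates.

## 3. The iterated estimation procedure

Let $K$ be a kernel and $K_b=K(\cdot/b)/b$. For given $(\theta,v)$, put $w_i=K_b(V_{\theta,i}-v)$ and
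$$
\hat H(t)=\frac1n\sum_i w_i1\{Y_i\ge t\},\qquad \hat H_l(dt)=\frac1n\sum_i w_i1\{Y_i\in dt,\Delta_i=l\},\quad l=0,1 .
$$
The Beran estimator of the uncure probability is
$$
\hat p_\theta(v)=1-\prod_t\left\{1-\hat H_1(\{t\})/\hat H(t)\right\}.
$$
Given a trimming function $\tau\ge0$, let $\hat\gamma_n(\theta)$ maximize
$$
\sum_i\tau(V_{\theta,i})\Big[\hat p_\theta(V_{\theta,i})\log\phi(\gamma^TX_i)+\{1-\hat p_\theta(V_{\theta,i})\}\log\{1-\phi(\gamma^TX_i)\}\Big].
$$
Let $\mathcal M_n(\theta)$ be the coefficient vector of $A$ in $\hat\gamma_n(\theta)$, divided by the coefficient of $U$. It may be defined arbitrarily where this ratio does not exist. Starting from the ratios $\hat\theta^{(0)}$ of a preliminary estimator $\tilde\gamma_n$, define
$$
\hat\gamma^{(k+1)}=\hat\gamma_n(\hat\theta^{(k)}),\qquad \hat\theta^{(k+1)}=\mathcal M_n(\hat\theta^{(k)}).
$$
Then $\hat\gamma^{(1)}$ is the estimator of [14], computed with a normalized index and smooth trimming. When the iterates converge, we denote their limits by $\hat\theta^{(\infty)}$ and $\hat\gamma^{(\infty)}$.

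### 3.1 Rationale behind the results

At a fixed point $\theta$, the vector $\gamma=\hat\gamma_n(\theta)$ solves
$$
\sum_i\tau(V_{\theta,i})X_i\{\hat p_\theta(V_{\theta,i})-\phi(\gamma^TX_i)\}=0, \tag{1}
$$
and the expression in braces depends only on the index. Heuristically, $X$ therefore enters only through $\bar x(v)=\mathbb E[X\mid V=v]$. If the components of $\bar x$ are linearly dependent, some of the equations are redundant to first order.

This leads to the following definition. Let $m(v)=\mathbb E[A\mid V=v]$ and let $I$ be the support of $\tau$. The space of *neutral directions* is
$$
\mathcal N=\{u\in\mathbb R^q:\ u^Tm(\cdot)\text{ is affine on }I\}.
$$
For jointly normal covariates, $\mathcal N=\mathbb R^q$. A covariate that is independent of the others and has coefficient zero also gives a neutral direction.

## 4. Asymptotic results

We use the following assumptions.

- **(C1)** $C$ is independent of $(T,X)$. For some $\tau_0<\infty$, we have $\mathbb P(\tau_0<T<\infty)=0$ and $\mathbb P(C>\tau_0)>0$, and $C$ has no atom in $[0,\tau_0]$.
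- **(C2)** $A$ has moments of all orders. Given $A=a$, the index $V$ has a density $f(v\mid a)$. This density and each of its derivatives in $v$ are bounded in $(v,a)$. The function $v\mapsto\mathbb P(T\ge t\mid V=v,A=a)$ is Lipschitz, uniformly in $(t,a)$.
- **(C3)** The function $\tau$ is infinitely differentiable. Its support $I$ is a compact interval, with $\tau>0$ in its interior and $f>0$ on $I$. The matrix $\mathbb E[\tau(V)XX^T]$ is positive definite.
- **(C4)** $K$ is a symmetric $C^2$ density supported in $[-1,1]$. The bandwidth is deterministic, with $nb^4\to0$ and $nb^{3+\xi}\to\infty$ for some $\xi>0$.

The bandwidth range is that of [14]. Assumption (C1) is stronger than their censoring assumption. It is favorable to the iteration, because it makes the Beran estimator valid along every candidate index. Models 1 and 4 of their simulation study satisfy (C1) and (C2).

For functions on $I$, put
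$$
\langle g,h\rangle=\mathbb E[(\tau p\pi gh)(V)],
$$
and let $\tilde h$ be the residual of $h$ after orthogonal projection on the affine functions. With $R=A-m(V)$, define
$$
\Sigma_1=\langle\tilde m,\tilde m^T\rangle,\quad \Sigma_2=\mathbb E[(\tau p\pi)(V)RR^T],\quad \Sigma=\Sigma_1+\Sigma_2,\quad J=\Sigma^{-1}\Sigma_2 .
$$
The matrix $\Sigma$ is the Schur complement of the $(1,V)$ block in the Gram matrix of $(1,V,A)$ with weight $\tau p\pi$, so it is positive definite. For the inner product given by $\Sigma$, the matrix $J$ is self-adjoint with eigenvalues in $[0,1]$. Its eigenspace for the eigenvalue 1 is $\ker\Sigma_1=\mathcal N$. Let $\Pi$ be the $\Sigma$-orthogonal projection on $\mathcal N$.

Let $G$ and $\Lambda_C$ be the survival function and cumulative hazard of $C$. Put
$$
M(t)=1\{Y\le t,\Delta=0\}-\int_0^t1\{Y\ge s\}\,d\Lambda_C(s),
$$
$$
\varepsilon=\pi(V)-\frac{1\{Y>\tau_0\}}{G(\tau_0)}-\pi(V)\int_0^{\tau_0}\frac{dM(t)}{\mathbb P(Y\ge t\mid V)} .
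$$
This is the usual influence function of the product-limit estimator, in inverse-weighting form. It is bounded and satisfies $\mathbb E[\varepsilon\mid T,X]=B-p(V)$. Hence $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]>0$.

The first-order noise of an update is
$$
Z_n=\frac1{\lambda_0\sqrt n}\sum_i\tau(V_i)\tilde m(V_i)\varepsilon_i .
$$
The second-order noise is described by a centered stationary Gaussian field $F:\mathbb R^q\to\mathbb R^q$ with covariance function
$$
\mathcal K(h)=\frac1{\lambda_0^2}\int\tau(v)^2\,\mathbb E_v\big[RR^T\varepsilon'^2\,(K*K)\{h^T(A-A')\}\big]\,dv. \tag{2}
$$
Under $\mathbb E_v$, the pairs $(A,\varepsilon)$ and $(A',\varepsilon')$ are independent draws from the conditional law given $V=v$. Since $\mathcal K$ is $C^4$, we may take $F$ to have $C^1$ paths.

**Theorem 1.** *Assume (C1)–(C4) and $\tilde\gamma_n-\gamma_0=O_P(n^{-1/2})$. For every $L<\infty$, uniformly in $k\le L\sqrt{nb}$,*
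$$
\sqrt n(\hat\theta^{(k)}-\theta_0)=J^k\sqrt n(\hat\theta^{(0)}-\theta_0)+\sum_{j<k}J^j\Sigma^{-1}Z_n+\frac{k}{\sqrt{nb}}\,\Pi\Sigma^{-1}\Xi_n+o_P(1).
$$
*Here $\Xi_n\xrightarrow{d}F(0)$. The vector $\Xi_n$ is asymptotically independent of $Z_n$, jointly with the preliminary estimator if the latter is asymptotically linear.*

We have $\Pi J=\Pi$ and $\Pi\Sigma^{-1}Z_n=0$. So in neutral directions the first $o(\sqrt{nb})$ updates reproduce the preliminary estimator. After about $t\sqrt{nb}$ updates, its error is still present, and independent noise with variance proportional to $t^2$ has been added.

For $k=1$, the influence function in the arXiv version of [14] contains $X$ where our calculation gives $\mathbb E[X\mid V]$ (see Lemma 7). This conditional expectation is the reason why the first-order noise vanishes in neutral directions.

**Theorem 2.** *Assume (C1)–(C4).*

*(i) Let $\mathcal N=\{0\}$. There is a fixed neighborhood of $\theta_0$ such that, with probability tending to one, the iterates converge geometrically to the same limit from every starting point in it. Moreover,*
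$$
\sqrt n(\hat\gamma^{(\infty)}-\gamma_0)\xrightarrow{d}N\big(0,\ \Gamma^{-1}\mathbb E[\varepsilon^2(\tau^2\bar x\bar x^T)(V)]\,\Gamma^{-1}\big),\qquad\Gamma=\langle\bar x,\bar x^T\rangle .
$$

*(ii) Let $\mathcal N\ne\{0\}$ and $r_n=o(n^{-1/2}b^{-1/4})$. With probability tending to one, $\mathcal M_n$ has no fixed point within distance $r_n$ of $\theta_0$. Hence no choice of starting value gives a $\sqrt n$-consistent limit.*

In case (i) the starting value need not be consistent, so iteration removes any sufficiently small bias caused by a wrong latency model. To describe case (ii) further, we first consider the following assumption, which holds for jointly normal covariates.

- **(G)** $V$ is normal, $\mathbb E[A\mid V]$ is affine in $V$, and $\mathrm{Var}(A\mid V)$ is constant.

**Theorem 3.** *Assume (C1)–(C4), (G) and $\hat\theta^{(0)}-\theta_0=o_P(b)$.*

*(i) The processes $h\mapsto n\sqrt b\,\{\mathcal M_n(\theta_0+bh)-\theta_0-bh\}$ converge weakly to $\Sigma^{-1}F$, uniformly on compact sets.*

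*(ii) Let $q=1$. The iterates converge with probability tending to one, and*
$$
b^{-1}(\hat\theta^{(\infty)}-\theta_0)\xrightarrow{d}h^* .
$$
*Here $h^*$ is the first zero of $F$ to the right of 0 if $F(0)>0$, and the first zero to the left otherwise. It is finite, nonzero and symmetric, and*
$$
\mathbb P(|h^*|>x)=\mathbb P(F\text{ has no zero in }[0,x]).
$$

*(iii) Let $q\ge2$ and let $(U,A)$ be jointly normal. Then*
$$
\liminf_n\mathbb P\big(\text{the sequence }\hat\theta^{(k)}\text{ does not converge}\big)>0 .
$$

In case (ii), iteration turns an error of order $n^{-1/2}$ into one of exact order $b$, which lies between $n^{-1/3}$ and $n^{-1/4}$.

## 5. Application to randomized trials

A main use of cure models is to decide whether a treatment cures patients or only delays the event. Write $A=(D,W^T)^T$, where $D$ is the treatment and $W$ contains any further covariates. We consider the null hypothesis of no curative effect, leaving the effect of $D$ on the latency unrestricted.

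- **(R1)** $D$ is independent of $(U,W)$, has variance $s^2>0$, and has coefficient zero in $\gamma_0$.

**Corollary 4.** *Under (R1) and the assumptions of Theorem 1, if $1\le k=o(\sqrt{nb})$, then $\hat\gamma^{(k)}_D-\tilde\gamma_{n,D}=o_P(n^{-1/2})$.*

This equivalence persists under contiguous alternatives, including local departures from the latency model. For the treatment effect, the 2-step estimator therefore has the same local power and the same local misspecification bias as the preliminary estimator.

To describe the full iteration, let $\rho=f'/f$ and $m_W(v)=\mathbb E[W\mid V=v]$. Let $\rho^\perp$ be the residual of $\rho$ after projection, for $\langle\cdot,\cdot\rangle$, on the span of $1$, $v$ and the components of $m_W$. Define
$$
c=\langle\rho^\perp,\rho-\lambda_0p\rangle,\qquad 
\omega_1^2=\int K^2\int\tau(v)^2\,\mathbb E[\varepsilon^2\mid V=v]\,dv,\qquad 
\omega_2^2=\mathbb E[\{(\tau\rho^\perp)(V)\,\varepsilon\}^2].
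$$

- **(R2)** The treatment direction spans $\mathcal N$, and $c\ne0$.

**Theorem 5.** *Assume (R1), (R2) and the assumptions of Theorem 1. There are events $E_n$ with $\mathbb P(E_n)\to1/2$ for which the following holds.*

*(i) Given $E_n$, the iterates converge with probability tending to one, and $\sqrt{nb}\,\hat\theta_D^{(\infty)}$ converges to the centered Cauchy law with scale $\omega_1/(s\omega_2)$.*

*(ii) Let $c>0$. Given the complement of $E_n$, the iterates converge with probability tending to one, and for a standard normal $N$,*
$$
n^{1/4}\hat\theta_D^{(\infty)}\xrightarrow{d}\frac{\operatorname{sign}(N)}{s}\left(\frac{\omega_2|N|}{|\lambda_0|\,c}\right)^{1/2}.
$$

*(iii) Let $c<0$. There is a constant $r_0>0$ such that, given the complement of $E_n$, we have $\sup_k|\hat\theta_D^{(k)}|\ge r_0$ with probability tending to one.*

Both signs of $c$ occur. Suppose there is no $W$ and $f(v)\propto e^{-v^2/2}(1+e^{\alpha_0+\lambda_0v})^a$. Then $\rho=-v+a\lambda_0p$, so
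$$
c=a(a-1)\lambda_0^2\langle\tilde p,\tilde p\rangle .
$$
For $0<a<1$, the iteration thus produces a spurious curative effect of fixed size in about half of all large samples. For $a=0$ the index is normal, and Theorem 3(ii) applies instead.

These results are asymptotic and local. They do not cover data-driven bandwidths or covariate-dependent censoring, and Theorem 5(iii) does not describe the iterates after they leave the neighborhood of $\theta_0$.

## Appendix A. Proofs

### A.1 Notation and tools

Replacing $U$ by $V$ only translates $\theta$, so we take $\theta_0=0$ and $V_\theta=V+\theta^TA$. Let $|\theta|=(\theta^T\Sigma\theta)^{1/2}$ and $\Theta=\{|\theta|\le r\}$, where $r$ is small and fixed. Put
$$
\sigma_n=1/(n\sqrt b).
$$
Observations are denoted by $O_i$ and their empirical measure by $\mathbb P_n$. All remainders are uniform in $(\theta,v)\in\Theta\times I$, and we use three abbreviations.

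- $O_*(a_n)$ means $O_P(n^\epsilon a_n)$ for every $\epsilon>0$.
- $g=O^1_*(a_n)$ means $|g|+b|\nabla_{\theta,v}g|=O_*(a_n)$. Such bounds multiply, by the product rule.
- $\mathsf e$ is any quantity bounded by a constant times $|\theta|$, plus $o_P(1)$.

By (C4), both $b$ and $(nb^3)^{-1/2}$ are bounded by negative powers of $n$. Hence
$$
O_*(n^{-1}+n^{-3/2}b^{-2})=o_P(\sigma_n),\qquad O_*\{(nb)^{-1}+\sigma_n/b\}=o_P(n^{-1/2}). \tag{3}
$$

We use two moment inequalities, valid for $\nu\ge2$. By [20, Theorems 2.14.1 and 2.14.5],
$$
\Big\|\sup_t\big|(\mathbb P_n-\mathbb P)\,g1\{Y\ge t\}\big|\Big\|_\nu\lesssim n^{-1/2}\|g\|_2+n^{-1+1/\nu}\|g\|_\nu . \tag{4}
$$
If $\psi(O_1,O_2)$ is degenerate, that is, centered in each argument, the Rosenthal inequality for U-statistics [8] gives
$$
\mathbb E\Big|\sum_{i\ne j}\psi(O_i,O_j)\Big|^\nu\lesssim(n^2\mathbb E\psi^2)^{\nu/2}+\sum_{l=1}^2n\,\mathbb E\big(n\mathbb E[\psi^2\mid O_l]\big)^{\nu/2}+n^2\mathbb E|\psi|^\nu . \tag{5}
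$$
The statistics to which we apply these bounds are Lipschitz in $(\theta,v)$, with constants polynomial in $n$ on the event $\max_i|A_i|\le n$. By a union bound over a grid of polynomial size, a pointwise bound $O(a_n)$ in every $L^\nu$ therefore gives a uniform bound $O_*(a_n)$.

Call a kernel $\psi$ *local of size $a$* if $|\psi|$ is at most $ab^{-1}1\{|V_{\theta,1}-V_{\theta,2}|\le b\}$ times a fixed polynomial in $|A_1|,|A_2|$. Since $f(v\mid\cdot)$ is bounded, $\mathbb E[\psi^2\mid O_l]$ is then at most $a^2/b$ times a polynomial in $|A_l|$. By (5),
$$
\text{the degenerate part of }n^{-2}\sum_{i\ne j}\psi(O_i,O_j)\text{ is }O(a\sigma_n)\text{ in every }L^\nu. \tag{6}
$$

A *smooth family* is a deterministic $C^\infty$ function $h_\theta(v)$ on a neighborhood of $\Theta\times I$. By (C2) and (C3), the density $f_\theta(v)=\mathbb Ef(v-\theta^TA\mid A)$ of $V_\theta$ is a positive smooth family. Likewise,
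$$
m_\theta(v)=\mathbb E[A\mid V_\theta=v],\qquad p_\theta(v)=\mathbb E[B\mid V_\theta=v]
$$
are smooth families. Put $R_\theta=A-m_\theta(V_\theta)$. Inside $\mathbb P_n$ and $\mathbb E$, functions of $v$ without an argument are evaluated at $V_\theta$. The classes $\{\tau h_\theta\}$ and $\{R_\theta\tau h_\theta\}$ are Lipschitz in $\theta$, so their centered averages are uniformly $O_P(n^{-1/2})$.

### A.2 A second-order expansion of the update

**Lemma 6.** *We have*
$$
\hat p_\theta(v)=\bar p_\theta(v)+\mathbb P_n\ell_{\theta,v}+O^1_*\{(nb)^{-1}\},\qquad \ell_{\theta,v}=K_b(V_\theta-v)\,e_{\theta,v}.
$$
*Here $\bar p_\theta-p_\theta$ is deterministic and, together with its gradient, is $O(b^2)$. Moreover, $\mathbb E\ell_{\theta,v}=0$, $\mathbb P_n\ell_{\theta,v}=O^1_*\{(nb)^{-1/2}\}$, $e_{\theta,v}$ is bounded, and*
$$
|e_{\theta,v}-\varepsilon/f(v)|\lesssim(b+|\theta|)(1+|A|)\quad\text{when }|V_\theta-v|\le b. \tag{7}
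$$

*Proof.* Put $\hat f=\mathbb P_nw$, $\hat H_+=\mathbb P_n[w1\{Y>\tau_0\}]$ and $\hat M=\mathbb P_n[wM]$. Let $\bar f,\bar H_+,\bar H$ be the expectations of $\hat f,\hat H_+,\hat H$. For $t\le\tau_0$ they are bounded away from zero and have bounded gradients. We have
$$
|w|+b|\nabla w|\lesssim\bar w:=b^{-1}(1+|A|)1\{|V_\theta-v|\le b\},\qquad\mathbb E\bar w^\nu\lesssim b^{1-\nu}.
$$
By (4), the differences $\hat f-\bar f$, $\hat H_+-\bar H_+$ and $\hat H(t)-\bar H(t)$ are $O_*^1\{(nb)^{-1/2}\}$, uniformly in $t$. Also $\mathbb P_n(|w|+b|\nabla w|)=O_*(1)$, which bounds the total variations of $\hat M$ and $b\nabla\hat M$ on $[0,\tau_0]$.

Let $\hat G=\prod_{t\le\tau_0}\{1-\hat H_0(\{t\})/\hat H(t)\}$. Almost surely, no censored time in $[0,\tau_0]$ is tied with another observation. The product of the two product-limit estimators therefore telescopes:
$$
(1-\hat p_\theta)\,\hat G=\hat H_+/\hat f. \tag{8}
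$$
Each ratio $\hat H_0(\{t\})/\hat H(t)$ is $O^1_*\{(nb)^{-1}\}$. Expanding the logarithms gives
$$
\log\frac{G(\tau_0)}{\hat G}=\int_0^{\tau_0}\frac{d\hat M}{\hat H}+O^1_*\{(nb)^{-1}\}.
$$
In the integral, substitute
$$
\frac1{\hat H}=\frac1{\bar H}-\frac{\hat H-\bar H}{\bar H^2}+\frac{(\hat H-\bar H)^2}{\bar H^2\hat H}.
$$
By (C1), integrals of deterministic functions against $M$ are centered given $(T,X)$. So the first term gives a centered average, which is $O^1_*\{(nb)^{-1/2}\}$. The third term gives $O^1_*\{(nb)^{-1}\}$ by the total variation bound. The second gives $-n^{-2}\sum_{i,j}\psi_{ij}$, where
$$
\psi_{ij}=w_j\int_0^{\tau_0}\frac{w_i1\{Y_i\ge t\}-\bar H(t)}{\bar H(t)^2}\,dM_j(t).
$$
This kernel and its gradient are degenerate, and $|\psi_{ij}|+b|\nabla\psi_{ij}|\lesssim\bar w_j(1+\bar w_i)$. By (5) off the diagonal and (4) on it, this contribution is also $O^1_*\{(nb)^{-1}\}$.

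Let $\bar\pi=1-\bar p_\theta=\bar H_+/\{G(\tau_0)\bar f\}$. Linearizing (8) gives the stated expansion, with
$$
e_{\theta,v}=\frac1{\bar f}\left\{\bar\pi-\frac{1\{Y>\tau_0\}}{G(\tau_0)}\right\}-\bar\pi\int_0^{\tau_0}\frac{dM}{\bar H}.
$$
The bias bound follows from $\bar p_\theta=K_b*(p_\theta f_\theta)/(K_b*f_\theta)$.

Finally, $\bar f$, $\bar\pi$ and $\bar H(t)$ differ from $f(v)$, $\pi(v)$ and $f(v)\mathbb P(Y\ge t\mid V=v)$ by $O(b+|\theta|)$. These three functions are Lipschitz near $I$, and $\varepsilon$ is bounded. Since $|V-v|\le b+|\theta^TA|$, we obtain (7). ∎

Define
$$
\mathcal E_n(g)=\lambda_0^{-1}\mathbb P_n[g\,\tau(\hat p_\theta-p_\theta)],\qquad \mathcal Z_n(h)=\lambda_0^{-1}\mathbb P_n[\tau(V)h(V)\varepsilon],
$$
$$
\mathcal U_n(\theta)=\frac1{n^2}\sum_{i\ne j}g_{ij}(\theta)\varepsilon_j,\qquad g_{ij}(\theta)=\frac{R_{\theta,i}\,\tau(V_{\theta,i})}{\lambda_0f(V_{\theta,i})}K_b(V_{\theta,j}-V_{\theta,i}).
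$$
The kernel of $\mathcal U_n$ is degenerate for every $\theta$, because $\mathbb E[R_\theta\mid V_\theta]=0$ and $\mathbb E[\varepsilon\mid X]=0$. Its gradient is therefore degenerate too. By (6),
$$
\|\mathcal U_n(\theta)\|_\nu+b\|\nabla\mathcal U_n(\theta)\|_\nu\lesssim\sigma_n,\qquad\text{and so}\qquad\mathcal U_n(\theta)-\mathcal U_n(0)=o_P(n^{-1/2}|\theta|). \tag{9}
$$

**Lemma 7.** *For every smooth family $h_\theta$,*
$$
\mathcal E_n(h_\theta)=\mathcal Z_n(h_0)+o_P(n^{-1/2})+O_*(n^{-1/2}|\theta|).
$$
*Moreover,*
$$
\mathcal E_n(R_\theta)=\mathcal U_n(\theta)+o_P(\sigma_n)+O_*\{|\theta|/(nb)\}.
$$

*Proof.* We insert the expansion of Lemma 6.

*Step 1.* For $h_\theta$, the bias and the remainder contribute $O(b^2)+O_*\{(nb)^{-1}\}=o_P(n^{-1/2})$. The linear term gives a double sum with diagonal $O\{(nb)^{-1}\}$ and, by (6), degenerate part $O_*(\sigma_n)$. Its only nonzero Hoeffding projection is
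$$
\lambda_0^{-1}\int(h_\theta\tau f_\theta)(v)\,\ell_{\theta,v}\,dv .
$$
By (7), this differs from $\lambda_0^{-1}\tau(V)h_0(V)\varepsilon$ by a centered variable of size $O\{(b+|\theta|)(1+|A|)\}$. Now (4) proves the first claim.

*Step 2.* For $R_\theta$, the bias gives a centered average of order $O_*(n^{-1/2}b^2)=o_P(\sigma_n)$.

Let $\beta_\theta$ be $\tau$ times the remainder in Lemma 6. It vanishes at the endpoints of $I$, so
$$
\mathbb P_n[R_\theta\beta_\theta]=\int_I\partial_v\beta_\theta(u)\ \mathbb P_n[R_\theta1\{u\le V_\theta\le\max I\}]\,du .
$$
The functions in the last average are centered. They are products of a Lipschitz parametric class and a VC class, so the average is uniformly $O_P(n^{-1/2})$. The display is therefore $O_*(n^{-3/2}b^{-2})=o_P(\sigma_n)$.

In the linear term, replacing $e_{\theta,v}$ by $\varepsilon/f(v)$ off the diagonal gives $\mathcal U_n(\theta)$. The error has a degenerate kernel that is local of size $b+|\theta|$, so it is $O_*\{\sigma_n(b+|\theta|)\}$. The diagonal is
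$$
\frac{K(0)}{\lambda_0nb}\,\mathbb P_n[R_\theta\tau e_{\theta,V_\theta}]=O_*\left(\frac{n^{-1/2}+b+|\theta|}{nb}\right),
$$
by (7) and $\mathbb E[\varepsilon\mid X]=0$. The second claim follows from (3). ∎

**Lemma 8.** *The processes $F_n(h)=\mathcal U_n(bh)/\sigma_n$ converge weakly to $F$, uniformly on compact sets. They are asymptotically independent of $n^{-1/2}\sum_j\zeta(O_j)$ for every centered, square integrable $\zeta$.*

*Proof.* Tightness follows from (9) and Kolmogorov's criterion. A linear combination of values of $F_n$ has the form
$$
\sum_jc_j\varepsilon_j,\qquad c_j=\frac{\sqrt b}n\sum_{i\ne j}g_{ij},\qquad g_{ij}=\sum_la_l^Tg_{ij}(bh_l).
$$
Given all the $X_i$, its terms are independent and centered. Also $\mathbb E[g_{ij}\mid X_j]=0$.

Consider a product of $e$ factors $g_{ij}$ whose index pairs form a connected graph on $d$ vertices. Its absolute mean is $O(b^{d-1-e})$. To see this, condition on the $A_i$ and integrate the $V_i$ along a spanning tree, gaining a factor $O(b)$ for each edge.

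Put $s_j^2=\mathbb E[\varepsilon_j^2\mid X_j]$. The conditional variance is
$$
\frac b{n^2}\sum_{i\ne j}g_{ij}^2s_j^2+\frac b{n^2}\sum_{i,l,j\text{ distinct}}g_{ij}g_{lj}s_j^2 .
$$
The first sum has variance $O(1/n)$. In its mean, substitute $V_i=V_j-bx$ and apply dominated convergence. The limit is $\sum_{l,l'}a_l^T\mathcal K(h_l-h_{l'})a_{l'}$.

In the square of the second sum, a term has mean zero unless $i$ and $l$ both occur in the other triple. The remaining terms involve at most four indices, so the second moment is $O(b+1/n)$. Similarly, $\sum_j\mathbb Ec_j^4=O(1/n)$. The conditional Lyapunov theorem gives the finite-dimensional limits.

For independence, it suffices by $L^2$ approximation to take $\zeta$ bounded. The sum of the $\mathbb E[\zeta_j\mid X_j]$ is fixed by the conditioning. The remaining part of the normalized sum has conditional covariance
$$
\sqrt b\,n^{-3/2}\sum_{i\ne j}g_{ij}\,\mathbb E[\varepsilon_j\zeta_j\mid X_j]
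$$
with $\sum_jc_j\varepsilon_j$. This has second moment $O(b)$, so the joint conditional central limit theorem gives the claim. ∎

Let $d_\theta(v)=p_\theta(v)-\phi(\alpha_\theta+\lambda_\theta v)$, where $(\alpha_\theta,\lambda_\theta)$ solves $\mathbb E[(1,V_\theta)\tau d_\theta]=0$. By the implicit function theorem, $d_\theta$ is a smooth family with $d_0=0$. Linearizing these two equations shows that a small deviation $p\pi g$ of $p_\theta$ from a logistic curve leaves the residual $p\pi\tilde g$ to leading order. Since $p_\theta=p-\lambda_0p\pi\,\theta^Tm+O(|\theta|^2)$,
$$
d_\theta=-\lambda_0p\pi\,\theta^T\tilde m+O(|\theta|^2). \tag{10}
$$

**Proposition 9.** *With probability tending to one, $\mathcal M_n$ is well defined and $C^1$ on $\Theta$, and $\nabla\mathcal M_n=J+\mathsf e$. Its increment $\delta_n(\theta)=\mathcal M_n(\theta)-\theta$ satisfies*
$$
\delta_n(\theta)=\{\Sigma^{-1}+O(|\theta|)+O_*(n^{-1/2})\}\,S_n(\theta), \tag{11}
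$$
$$
S_n(\theta)=\Phi_n(m_\theta)+\mathcal U_n(\theta)+\lambda_0^{-1}\mathbb P_n[R_\theta\tau d_\theta]+o_P(\sigma_n)+O_*\{|\theta|/(nb)\}. \tag{12}
$$
*For each $\theta$, $\Phi_n$ is a linear functional that vanishes on affine functions of $v$. For every smooth family,*
$$
\Phi_n(h_\theta)=\lambda_0^{-1}\mathbb E[h_\theta\tau d_\theta]+\mathcal Z_n(\tilde h_0)+o_P(n^{-1/2})+O_*(n^{-1/2}|\theta|). \tag{13}
$$

*Proof.* *Step 1.* Write the fitted predictor as $\eta^TX_\theta=\alpha+\lambda V_\theta+\kappa^TA$, where $X_\theta=(1,V_\theta,A^T)^T$. The criterion is strictly concave with probability tending to one, and its score is
$$
\Psi_n(\eta,\theta)=\mathbb P_n[\tau X_\theta\{\hat p_\theta-\phi(\eta^TX_\theta)\}].
$$
By Lemma 6, $\hat p_\theta-p_\theta$ and its gradient tend to zero uniformly. So $\Psi_n$ converges to its population version in $C^1$ on compact sets. By Lemma 7, the difference of the two scores is $O_*(n^{-1/2})$.

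Strict concavity and the implicit function theorem now give a unique root $\hat\eta(\theta)$. It converges in $C^1(\Theta)$ to the smooth population root and is within $O_*(n^{-1/2})$ of it. The same holds for the fit $\check\eta=(\check\alpha,\check\lambda,0)$ constrained by $\kappa=0$. By the definition of $\mathcal M_n$, we have $\delta_n=\hat\kappa/\hat\lambda$.

*Step 2.* Put $\check\phi(v)=\phi(\check\alpha+\check\lambda v)$ and
$$
\Phi_n(h)=\lambda_0^{-1}\mathbb P_n[h\tau(\hat p_\theta-\check\phi)],\qquad S_n=\lambda_0^{-1}\mathbb P_n[A\tau(\hat p_\theta-\check\phi)].
$$
The constrained score equations say that $\Phi_n$ vanishes on affine functions. Thus $\Psi_n(\check\eta,\theta)=(0,0,\lambda_0S_n^T)^T$, and
$$
\hat\eta-\check\eta=\Gamma_n^{-1}(0,0,\lambda_0S_n^T)^T,
$$
where $\Gamma_n$ is the average of $-\partial_\eta\Psi_n$ between the two fits. We have
$$
\Gamma_n=\mathbb E[(\tau p\pi)(V)XX^T]+O(|\theta|)+O_*(n^{-1/2}),
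$$
and block inversion gives (11).

The same identity for the population map $\mathcal M$, together with (10), gives $\mathcal M(\theta)=\theta-\Sigma^{-1}\Sigma_1\theta+O(|\theta|^2)$. Hence $\nabla\mathcal M(0)=J$, and Step 1 gives $\nabla\mathcal M_n=J+\mathsf e$.

*Step 3.* We have
$$
\hat p_\theta-\check\phi=(\hat p_\theta-p_\theta)+d_\theta-\phi'(\alpha_\theta+\lambda_\theta v)\{\check\alpha-\alpha_\theta+(\check\lambda-\lambda_\theta)v\}+O_*(n^{-1}).
$$
Split $A=m_\theta+R_\theta$ in $S_n$. The third term contributes $O_*(n^{-1})$ when averaged against $R_\theta\tau$, because $R_\theta$ is centered given $V_\theta$. Lemma 7 then gives (12).

For (13), subtract the affine function $h_0-\tilde h_0$ from $h_\theta$, which changes neither side. The third term then contributes $O_*\{n^{-1/2}(|\theta|+n^{-1/2})\}$, by orthogonality at $\theta=0$. Also $(\mathbb P_n-\mathbb P)[h_\theta\tau d_\theta]=O_P(n^{-1/2}|\theta|)$, since $d_\theta=\sum_l\theta_ld_\theta^l$ for smooth families $d^l_\theta$. Lemma 7 completes the proof. ∎

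### A.3 Proofs of the main results

**Proof of Theorem 1.** We have $\mathbb P_n[R_\theta\tau d_\theta]=O_P(n^{-1/2}|\theta|)$. Any term $O_*(n^{-1/2}|\theta|)$ is bounded by $|\theta|^2+O_*(n^{-1})$. Hence (9)–(13) give
$$
\mathcal M_n(\theta)=J\theta+n^{-1/2}\Sigma^{-1}Z_n+o_P(n^{-1/2})+O_P(|\theta|^2), \tag{14}
$$
and also $\delta_n=\Sigma^{-1}S_n+O_P(|\theta|^2)+o_P(\sigma_n)$.

If $u\in\mathcal N$, then $u^Tm_\theta$ is an affine function plus $\sum_l\theta_lh^l_\theta$, with smooth families $h^l_\theta$. So (13) gives $\Phi_n(u^Tm_\theta)=O_P\{|\theta|(|\theta|+n^{-1/2})\}$. With $\Xi_n=F_n(0)$, it follows from (9) and (12) that
$$
\Pi\delta_n(\theta)=\sigma_n\Pi\Sigma^{-1}\Xi_n+o_P(\sigma_n)+O_P(|\theta|^2). \tag{15}
$$

On the ball $|\theta|\le n^{-1/2}b^{-1/8}$ we have $|\theta|^2=o(\sigma_n)$. Until the iterates leave this ball,
$$
\hat\theta^{(k+1)}=J\hat\theta^{(k)}+n^{-1/2}\Sigma^{-1}Z_n+\sigma_n\Pi\Sigma^{-1}\Xi_n+\epsilon_k,
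$$
where $\epsilon_k=o_P(n^{-1/2})$ and $\Pi\epsilon_k=o_P(\sigma_n)$, uniformly in $k$. The matrix $J$ is the identity on $\mathcal N$ and a strict contraction on its $\Sigma$-orthogonal complement. So the errors accumulated over $L\sqrt{nb}$ steps total $o_P(n^{-1/2})$.

Solving the recursion gives the stated expansion up to and including the exit time. The expansion bounds the iterates by $O_P(n^{-1/2})$, so with probability tending to one no exit occurs. The assertions about $\Xi_n$ follow from Lemma 8. ∎

**Proof of Theorem 2.** (i) Here $\|J\|<1$ and $\mathcal M_n(0)=O_P(n^{-1/2})$. For small $r$, Proposition 9 shows that $\mathcal M_n$ is a contraction of $\Theta$ into itself, with probability tending to one. Its fixed point $\theta=\hat\theta^{(\infty)}$ is $O_P(n^{-1/2})$, and $\gamma=\hat\gamma^{(\infty)}$ satisfies $\gamma-\gamma_0=O_*(n^{-1/2})$.

Lemma 7 gives
$$
\mathbb P_n[\tau X(\hat p_\theta-p_\theta)]=\mathbb P_n[\tau(V)\bar x(V)\varepsilon]+o_P(n^{-1/2}).
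$$
At the fixed point, $\gamma^TX=\alpha+\lambda V_\theta$, and a Taylor expansion gives
$$
p_\theta(v)-\phi(\alpha+\lambda v)=-(p\pi)(v)\,\bar x(v)^T(\gamma-\gamma_0)+O_*(n^{-1}).
$$
Substituting into (1) yields $\Gamma(\gamma-\gamma_0)=\mathbb P_n[\tau(V)\bar x(V)\varepsilon]+o_P(n^{-1/2})$. The matrix $\Gamma$ is invertible because $\mathcal N=\{0\}$.

(ii) For nonzero $u\in\mathcal N$, we have $u^T\Sigma_2u=u^T\Sigma u>0$, and hence $u^T\mathcal K(0)u>0$. By (15), a fixed point with $|\theta|=o(\sigma_n^{1/2})$ would force $u^T\Xi_n=o_P(1)$. By Lemma 8, this has vanishing probability. Finally, $\sigma_n^{1/2}=n^{-1/2}b^{-1/4}$. ∎

**Proof of Theorem 3.** (i) Differentiating $m_\theta(v)f_\theta(v)=\mathbb E[Af(v-\theta^TA\mid A)]$ gives
$$
\nabla_\theta m_\theta(v)\big|_{\theta=0}=-\frac{\partial_v\{f(v)\mathrm{Var}(A\mid V=v)\}}{f(v)}-m'(v)m(v)^T .
$$
Under (G) this is affine in $v$. So $m_\theta$ is an affine function of $v$ plus a quadratic form in $\theta$ whose coefficients are smooth families. By (10), $d_\theta$ is also such a quadratic form. Hence, for $|\theta|\lesssim b$,
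$$
\Phi_n(m_\theta)=O_P(b^4+b^2n^{-1/2}),\qquad \mathbb P_n[R_\theta\tau d_\theta]=O_P(b^2n^{-1/2}).
$$
Both are $o_P(\sigma_n)$, as is the last term of (12). Thus $\delta_n(bh)/\sigma_n=\Sigma^{-1}F_n(h)+o_P(1)$ on compact sets, and Lemma 8 applies.

(ii) We first show that $F$ has zeros on both half-lines. As $h\to\infty$, only the event $A=A'$ contributes to (2), so the correlation of $F$ tends to a limit in $[0,1)$. As $L\to\infty$, the vector $(F(L),\dots,F(jL))$ therefore converges to an equicorrelated normal vector. The probability that all coordinates of that vector have the same sign tends to zero as $j\to\infty$. The negative half-line is treated in the same way.

By Bulinskaya's lemma [2, Chapter 1], a $C^1$ process with bounded marginal densities almost surely has no point where $F=F'=0$. Hence $F$ changes sign at $h^*$.

Since $J=1$, the map $\mathcal M_n$ is increasing on $\Theta$ with probability tending to one. The iterates then move monotonically to the first zero of $\delta_n$ in the direction of the first increment, provided there is one in $\Theta$. Almost surely, $F(0)\ne0$ and $F$ changes sign at $h^*$. At such a path, this first zero is continuous in the starting point and in the path, for locally uniform convergence. Part (i) now gives the limit. The description of its law follows because $F(\cdot)$ and $-F(-\,\cdot)$ have the same distribution, as do $F$ and $-F$.

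(iii) *Step 1: $F$ has full support.* Now $R$ is nondegenerate normal and independent of $V$, so
$$
\mathcal K(h)=\mathbb E[RR^T\varsigma(R')(K*K)\{h^T(R-R')\}]
$$
for a positive function $\varsigma$. Let $\mu$ be a finite $\mathbb R^q$-valued measure on a compact set $\mathcal T$. In terms of Fourier transforms, the variance of $\int F^Td\mu$ is proportional to
$$
\int\hat K(\omega)^2\,\mathbb E\big[\varsigma(R')\,\big|R^T\hat\mu\{\omega(R-R')\}\big|^2\big]\,d\omega .
$$
If it vanishes, then for some $\omega\ne0$ we have $z^T\hat\mu\{\omega(z-z')\}=0$ for all $z,z'$. Varying $z$ with $z-z'$ fixed gives $\mu=0$. The support of a centered Gaussian measure is a closed linear subspace [4, Section 3.6]. By the Hahn–Banach theorem, the support of $\Sigma^{-1}F$ is all of $C(\mathcal T;\mathbb R^q)$.

*Step 2: a trapping region.* Use Euclidean distances in this step. Take a unit circle through the origin, let $L(h)$ be the squared distance to it, and let $\mathcal T=\{L\le1/4\}$. Let $e(h)$ be the unit vector field of rotation along the circle, so that $e\perp\nabla L$. By Step 1 and part (i), the event
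$$
\sup_{h\in\mathcal T}\big\|\delta_n(bh)/\sigma_n-\{e(h)-\nabla L(h)\}\big\|<1/4
$$
has probability bounded away from zero for large $n$.

On this event, $\|\delta_n(bh)\|\ge3\sigma_n/4$ on $\mathcal T$. Also $\nabla L(h)^T\delta_n(bh)\le-\sigma_n/8$ where $1/16\le L\le1/4$. The rescaled iterates $\hat\theta^{(k)}/b$ start at $o_P(1)$ and take steps of length $O(\sigma_n/b)\to0$. Thus $L$ decreases at every step started in $\{1/16\le L\le1/4\}$, and the iterates never leave $\mathcal T$. Their increments do not tend to zero as $k\to\infty$, so they do not converge. ∎

**Proof of Corollary 4.** Under (R1), $\Sigma$ is block diagonal, $J=\mathrm{diag}(1,J_W)$, and the $D$ component of $Z_n$ is zero. Theorem 1 gives $\hat\theta_D^{(k)}=\hat\theta_D^{(0)}+o_P(n^{-1/2})$. Both ratios are $O_P(n^{-1/2})$, and both estimators of $\lambda_0$ are consistent. Multiplying proves the claim. ∎

**Proof of Theorem 5.** Write $\theta=(x,y)$, $S_n=(S_D,S_W)$ and $\delta_n=(\delta_D,\delta_W)$, and let $\Xi$ be the $D$ component of $\Xi_n$. Call $\theta\in\Theta$ *aligned* if $|(0,\delta_W)|\le|(\delta_D,0)|$. Every fixed point is aligned.

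*Step 1: the iterates become aligned and monotone.* While the iterates stay in $\Theta$,
$$
\delta_n(\hat\theta^{(k+1)})=\{J+O(r)+o_P(1)\}\,\delta_n(\hat\theta^{(k)}).
$$
By (R2), $\|J_W\|<1$. For small $r$ this has two consequences. The successor of an aligned iterate is aligned, with the same sign of $\delta_D$. After an iterate that is not aligned, the norm of $\delta_W$ shrinks by a fixed factor.

Let $k_n=\lceil\log^2n\rceil$. By Theorem 1 and (15), all iterates up to $k_n$ are $O_P(n^{-1/2})$ and satisfy $\delta_D=\sigma_n\{\Xi/\Sigma_{DD}+o_P(1)\}$. If none were aligned, the increment at time $k_n$ would be $o_P(\sigma_n)$. This has vanishing probability.

From time $k_n$ on, $x$ therefore moves monotonically in the direction of the sign of $\Xi$. The distance traveled by $y$ is at most a constant times that traveled by $x$. Hence the iterates either converge to a fixed point in $\Theta$, or leave $\Theta$ with $|x|\ge r_0$ for a fixed $r_0>0$.

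*Step 2: expansion of $S_n$.* Given $V_\theta=v$, the law of $D$ is its marginal law reweighted by $f_{(0,y)}(v-xD)$. Thus
$$
\mathbb E[D\mid V_\theta=v]=\mathbb ED+xh_\theta(v)
$$
for a smooth family with $h_0=-s^2\rho$. A Taylor expansion then gives
$$
p_{(x,0)}(v)=p(v-x\mathbb ED)+\lambda_0s^2x^2\,p\pi\,\{\rho+\lambda_0(\tfrac12-p)\}+O(|x|^3).
$$
With $\chi=\rho-\lambda_0p$, this and (10) yield
$$
d_\theta=\lambda_0p\pi\,(s^2x^2\tilde\chi-y^T\tilde m_W)+O\{|\theta|(x^2+|y|)\}.
$$
In particular, $d_\theta$ is a combination of $x^2$ and the coordinates of $y$ with smooth coefficients. So $\mathbb P_n[R_\theta\tau d_\theta]=O_P\{n^{-1/2}(x^2+|y|)\}$.

Put
$$
\Lambda(g)=\mathcal Z_n(\tilde g)+\langle\tilde g,\ s^2x^2\chi-y^Tm_W\rangle,
$$
and let $\mathrm{err}$ denote any term of the form $o_P(n^{-1/2})+\mathsf e\,(x^2+|y|)$. We use the inequality
$$
n^{-1/2}|\theta|\le n^{-1/4}(n^{-1/2}+|\theta|^2). \tag{16}
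$$
Then (9), (12) and (13) give
$$
S_W=\Lambda(m_W)+\mathrm{err}, \tag{17}
$$
$$
S_D=\sigma_n\Xi-s^2x\{\Lambda(\rho)+\mathrm{err}\}+o_P(\sigma_n)+O_P(n^{-1/2}|y|). \tag{18}
$$

*Step 3: elimination of $y$.* Let $\theta$ be aligned. By (11), $|S_W|\lesssim|S_D|$ and $S_D=\Sigma_{DD}(1+\mathsf e)\delta_D$. The matrix $\langle\tilde m_W,\tilde m_W^T\rangle$ is invertible by (R2), so (17) implies
$$
|y|\lesssim O_P(n^{-1/2})+x^2+|S_D| .
$$
Using (16) again, we get $\mathrm{err}=o_P(n^{-1/2})+\mathsf e\,(x^2+|S_D|)$.

Write $\tilde\rho=\rho^\perp+a^T\tilde m_W$. By (17),
$$
\Lambda(\rho)=\mathcal Z_n(\rho^\perp)+s^2cx^2+a^TS_W+\mathrm{err}.
$$
Put $Q_n=-s^2\sqrt n\,\mathcal Z_n(\rho^\perp)$ and substitute into (18). Uniformly over aligned points,
$$
\Sigma_{DD}(1+\mathsf e)\,\delta_D=\sigma_n\{\Xi+o_P(1)\}+n^{-1/2}x\{Q_n+o_P(1)\}-s^4c\,x^3(1+\mathsf e). \tag{19}
$$
By Lemma 8, $(\Xi,Q_n)$ converges to a pair of independent centered normal variables. Their standard deviations are $s\omega_1/|\lambda_0|$ and $s^2\omega_2/|\lambda_0|$. Both are positive, the second because $c\ne0$ implies $\rho^\perp\ne0$.

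*Step 4: the three cases.* Let $E_n=\{Q_n<0\}$. At an arbitrarily small cost in probability, we may assume that $|\Xi|$ and $|Q_n|$ lie in a fixed compact subset of $(0,\infty)$. We take $\Xi>0$, the other case being symmetric. Then $x$ increases from a value $O_P(n^{-1/2})$ at time $k_n$.

On $E_n$, put $x=z/\sqrt{nb}$. For bounded $z$, the right-hand side of (19) is $\sigma_n\{\Xi+zQ_n+o_P(1)\}$, and the steps in $z$ are $o_P(1)$. Let $z^*=\Xi/|Q_n|$. The iterates cannot pass $z^*+1$, since they would first visit $[z^*+\frac12,z^*+1]$ and have a negative increment there. By Step 1 they converge, and (19) at the limit gives $z=z^*+o_P(1)$. This ratio of independent normal variables gives (i).

If $Q_n>0$ and $c>0$, put $x=n^{-1/4}z$ and $z^*=\{Q_n/(s^4c)\}^{1/2}$. For fixed $\epsilon>0$, the right-hand side of (19) is positive from the value of $x$ at time $k_n$ up to $z=(1-\epsilon)z^*$. For bounded $z$ it equals
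$$
n^{-3/4}\{zQ_n-s^4cz^3+o_P(1)\}.
$$
The same argument gives convergence, with limit $z=z^*+o_P(1)$. Restoring the independent sign of $\Xi$ proves (ii).

If $Q_n>0$ and $c<0$, the right-hand side of (19) is positive at every aligned point with $x\ge\hat\theta_D^{(k_n)}$. There is thus no fixed point to which the iterates can converge in $\Theta$, and Step 1 gives (iii). ∎
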